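# The Number of Auxiliary States Required for Local Approximate Optimal Path-Following

Claude

*Autonomous unpublished manuscript*

**Abstract**—Approximate dynamic programming treats infinite horizon path-following by replacing the unbounded path parameter with auxiliary states on a compact set. The number of such states required for accuracy $\varepsilon$ is considered. The setting is an analytic, uniformly stabilizable, control affine vehicle with $d$ error states, small initial errors, and a path whose curvature is bounded together with $r$ derivatives. It is shown that $O(\log^d(1/\varepsilon))$ auxiliary states suffice on every such path. Under a generic rank condition, $(\log(1/\varepsilon))^{d-o(1)}$ states are necessary on some paths, whatever the size of the approximating network. The lower bound assumes auxiliary states that do not depend on the error, and a policy whose Lipschitz constant is at most $\varepsilon^{-1/2}$ in the error and polynomial in $1/\varepsilon$ in the auxiliary states. For a kinematic unicycle with constant desired speed and diagonal weights, the rank condition is verified outside one explicit hypersurface of gains, so the exponent is three. For the same vehicle, uniform approximation of the optimal policy from linear functionals of the curvature takes $\Theta(\varepsilon^{-1/(2r+2)})$ functionals.

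## I. Introduction

The information used by a path-following controller has two parts: the error between the vehicle and a virtual target on the path [1], and a description of the path. The first part is finite dimensional. The second is not, since an optimal policy depends on all of the curvature ahead of the vehicle. A controller that stores its policy in a function approximator must therefore compress the path into finitely many numbers.

Several compressions are in use. Tracking controllers based on approximate dynamic programming (ADP) assume that a finite dimensional autonomous system generates the reference (cf. [2], [3]). The result in [4] treats path-following for a unicycle with a single auxiliary state, the hyperbolic tangent of the scaled arc length, and identifies the choice of basis as a limit on performance. In [5], curvature samples and spectral encodings are compared empirically as inputs to a learned policy. For a linear time-invariant plant with quadratic cost, one feedforward vector summarizes the future reference exactly [6]. For nonlinear plants, perturbation bounds indicate how far a controller must look ahead [7], but not how many numbers it must retain.

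Related questions have been studied in other settings. Power series solutions of the Hamilton-Jacobi-Bellman (HJB) equation are due to [8], [9]. Lie algebraic methods show that certain nonlinear filters have no exact finite dimensional realization [10], but they give no rate of approximation. Quantitative lower bounds for Hamilton-Jacobi equations and for operator learning appear in [11], [12]. In those results the data range over classes of functions of the state, and the solutions inherit their richness from the data. In path-following, the plant and the cost are fixed, and the only datum is one scalar function of one variable.

Motivated by the construction in [4], this paper determines the worst-case number of auxiliary states up to a power of $\log\log(1/\varepsilon)$. For an analytic, uniformly stabilizable vehicle near the path, $O(\log^d(1/\varepsilon))$ states suffice (Theorem 1). Under a rank condition on Poisson brackets, the exponent $d$ cannot be lowered by any Lipschitz controller of the type specified in Section III, even if the path is known in advance. It also cannot be lowered by any continuous encoding of paths (Theorem 2). Thus, varying the curvature alone produces a family of optimal policies almost as large as the class of all bounded analytic functions of $d$ variables [13], and no finite amount of smoothness of the path changes the exponent.

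For the unicycle of [4] with constant desired speed and diagonal weights, the rank condition holds unless the gains satisfy one explicit equation (Theorem 3). Encodings that are linear in the curvature need a power of $1/\varepsilon$ features for that vehicle, and the exact power is found (Theorem 4).

The upper bound is a uniform version of the classical method of [8], [9]. The main contribution is the lower bound. It regards the HJB equation as a control system whose input is the curvature, and makes the accessibility argument of [14] quantitative for a number of Taylor coefficients that tends to infinity. A Jacobian determinant is first bounded from below on fictitious paths with segments of complex length. An estimate that does not depend on the number of segments then transfers the bound to real, smooth paths. The final passage to a count of states uses the antipodal and packing arguments of nonlinear approximation theory [15], [16].

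## II. Vehicle Model

Let $e=[s\ \ y\ \ \theta]^T$ collect the along-track, cross-track, and heading errors of a unicycle relative to the virtual target. Let $v_d>0$ be a constant desired speed, $k_1>0$ a gain, and $\kappa$ the path curvature. As in [1], [4], the target moves at the speed $\nu\triangleq v_d\cos\theta+k_1s$. The input $u=[v_e\ \ w_e]^T$ is the deviation of the linear and angular velocities from $v_d$ and $\kappa v_d$. The error kinematics are [4]

$$
\dot s=\kappa\nu y-k_1s+v_e\cos\theta,\quad
\dot y=-\kappa\nu s+(v_d+v_e)\sin\theta,\quad
\dot\theta=\kappa(v_d-\nu)+w_e. \tag{1}
$$

Since $\nu>0$ near $e=0$, the arc length $\tau$ of the target can serve as the independent variable. With a prime denoting $d/d\tau$, (1) takes the form

$$
e'=f_0(e)+\kappa(\tau)f_1(e)+g(e)u, \tag{2}
$$

where

$$
f_0=\frac1\nu\begin{bmatrix}-k_1s\\ v_d\sin\theta\\0\end{bmatrix},\quad
f_1=\begin{bmatrix}y\\-s\\ v_d/\nu-1\end{bmatrix},\quad
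g=\frac1\nu\begin{bmatrix}\cos\theta&0\\ \sin\theta&0\\0&1\end{bmatrix}.
$$

Sections III–V apply to any system (2) with $e\in\mathbb R^d$, where $f_0,f_1,g$ are real analytic near the origin and $f_0(0)=f_1(0)=0$. For a fixed integer $r\ge0$ and a fixed $\bar\kappa>0$, the class of paths is

$$
\mathcal K\triangleq\{\kappa\in C^r[0,\infty):\ |\kappa^{(j)}|\le\bar\kappa,\ 0\le j\le r\},
$$

equipped with the $C^r$ norm.

**Assumption 1.** There is a continuous matrix function $K$ such that the linearization of (2) with $u=K(\kappa(\tau))e$ is exponentially stable, uniformly over all measurable $\kappa$ with $|\kappa|\le\bar\kappa$.

The unicycle satisfies Assumption 1 for every $\bar\kappa$. With $a\triangleq k_1/v_d$, the inputs $v_e=-v_d\kappa y$ and $w_e=v_d(a\kappa s-y-\theta)$ reduce the linearization to the stable cascade $s'=-as$, $y'=\theta-\kappa s$, $\theta'=-y-\theta$.

## III. Formulation of Optimal Control Problem

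The cost to be minimized is

$$
J=\int_{\tau_0}^\infty \ell(e,u)\,d\tau,\qquad \ell(e,u)\triangleq q(e)+u^TS(e)u. \tag{3}
$$

Here $q$ and the symmetric matrix $S$ are analytic, $S(0)>0$, and $q$ is a positive definite quadratic form plus higher order terms. The cost in [4] corresponds to $q=e^TQe/\nu$ and $S=R/\nu$. The description (2), (3) is needed only near $e=0$. Any cost accrued after a trajectory leaves that neighborhood is only assumed to be nonnegative, so no state constraint is imposed.

With the costate $p$, the minimized Hamiltonian is $A+\kappa B$, where

$$
A(e,p)\triangleq p^Tf_0+q-\tfrac14p^TgS^{-1}g^Tp,\qquad B(e,p)\triangleq p^Tf_1 .
$$

Both functions vanish to second order at the origin. The HJB equation and the associated policy are

$$
\partial_\tau V+A(e,\nabla V)+\kappa(\tau)B(e,\nabla V)=0,\qquad u^*=-\tfrac12S^{-1}g^T\nabla V. \tag{4}
$$

The values of $V$ and $u^*$ at $\tau=0$ are denoted by $V_\kappa$ and $u_\kappa$. In particular, $V_0$ belongs to the straight path. The Poisson bracket is $\{X,Y\}\triangleq X_e\cdot Y_p-X_p\cdot Y_e$, which is the derivative of $X$ along the Hamiltonian flow of $Y$. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on the path, the accuracy $\varepsilon$, or the degree $n$.

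**Lemma 1.** *If Assumption 1 holds, then there are $\rho_0,\lambda>0$ and $\rho_*\in(0,\rho_0/4]$ with the following properties for every measurable $\kappa$ with $|\kappa|\le\bar\kappa$.*

*(a) Equation (4) has a solution $V(e,\tau)=V_{\kappa(\tau+\cdot)}(e)$ that is Lipschitz in $\tau$ and holomorphic on $\mathcal D\triangleq\{e\in\mathbb C^d:|e|_\infty<\rho_0\}$. It satisfies $|V|\le C|e|^2$, and $V\ge c|e|^2$ for real $e$.*

*(b) For $|e|\le\rho_*$, $V$ is the value function and $u^*$ is optimal. A trajectory from such a point that reaches $|e|=\rho_0/2$ has accrued a cost of at least $2V+c$.*

*(c) For $e\in\mathcal D$, the solution $z_\kappa(\tau;e)$ of Hamilton's equations from $(e,\nabla V_\kappa(e))$ is holomorphic in $e$, stays on the graph of $\nabla V(\cdot,\tau)$, and is bounded by $C\exp(-\lambda\tau)|e|$. For two curvatures $\kappa_0,\kappa_1$ and $\kappa_t\triangleq(1-t)\kappa_0+t\kappa_1$,*

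$$
V_{\kappa_1}(e)-V_{\kappa_0}(e)=\int_0^1\!\!\int_0^\infty(\kappa_1-\kappa_0)(\tau)\,B(z_{\kappa_t}(\tau;e))\,d\tau\,dt. \tag{5}
$$

*Proof:* Near the origin,

$$
\big|(|e|^2)'\big|\le C\ell(e,u). \tag{6}
$$

Consider the linear quadratic approximation of the problem. Its value is $e^TP(\tau)e$, where $P$ solves the Riccati equation [17]. Assumption 1 and (6) give $cI\le P\le CI$. The value is a strict Lyapunov function for the optimal closed loop $e'=F_ce$. Hence, the transition matrix satisfies $\|T(\tau,t)\|\le C\exp(-2\lambda(\tau-t))$ for $\tau\ge t$, uniformly in $\kappa$.

In the variables $e$ and $\xi\triangleq p-2Pe$, Hamilton's equations are

$$
e'=F_ce-G\xi+n_1,\qquad \xi'=-F_c^T\xi+n_2,
$$

where $G$ is constant and $n_1,n_2$ are holomorphic and uniformly of second order. Decaying solutions satisfy

$$
\xi(\tau)=-\int_\tau^\infty T(t,\tau)^Tn_2\,dt,\qquad e(\tau)=T(\tau,0)e(0)+\int_0^\tau T(\tau,t)(n_1-G\xi)\,dt .
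$$

After the first equation is substituted into the second, the right side is a contraction on a small ball for the norm $\sup_\tau\exp(\lambda\tau)|(e,\xi)|$. The fixed point is holomorphic in $e(0)$ on a polydisc that does not depend on $\kappa$. Take $\rho_0$ so small that trajectories from $\mathcal D$ remain well inside that polydisc.

The initial points of these solutions form a graph over $e$. The graph is Lagrangian, because the flow preserves the symplectic form and tangent vectors to the graph decay. It is therefore the graph of a gradient $\nabla V_\kappa$, with $V_\kappa=e^TP(0)e+O(|e|^3)$. By uniqueness of the fixed point, the flow carries it to the graph for the shifted curvature. This invariance and the normalization $V(0,\tau)=0$ give (4), and (a) follows.

Completing the square in (4) shows that every real trajectory in $\mathcal D$ satisfies

$$
V'+\ell(e,u)=(u-u^*)^TS(u-u^*). \tag{7}
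$$

Finite cost implies $\liminf|e|=0$, so $u^*$ is optimal among trajectories that remain in $|e|<\rho_0/2$. By (6), reaching that radius from $|e|\le\rho_0/4$ costs at least $c\rho_0^2$. A small choice of $\rho_*$ gives (b).

To obtain (5), replace $\kappa$ by $\kappa+t\tilde\kappa$ and let $W$ be the change in $V$. Keeping $P$ fixed and including the new terms in the contraction gives $\nabla W=O(t|e|)$, uniformly in $\tau$. Subtracting the two HJB equations yields $W'=-t\tilde\kappa B(z_\kappa)+O(t^2|e|^2)$ along $z_\kappa$. Hence, $W(e,0)=t\int_0^\infty\tilde\kappa B(z_\kappa)\,d\tau+O(t^2)$, and integration along the segment $\kappa_t$ gives (5). ∎

Fix any $\rho\in(0,\rho_*]$, on which constants may depend. Let $\mathcal B$ be the real ball $|e|\le\rho$, let $\|\cdot\|$ be the norm of $L^2(\mathcal B)$, and let $L\triangleq\log(1/\varepsilon)$. Two notions of approximation are considered.

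For a given path, an *$\varepsilon$-optimal controller with $m$ auxiliary states* is a policy $u=\pi(e,\phi(\tau))$, with $\phi:[0,\infty)\to[-1,1]^m$ measurable, whose cost is at most $V(e_0,\tau_0)+\varepsilon$ from every $e_0\in\mathcal B$ and $\tau_0\ge0$. The controller has *sensitivity* $\Lambda\ge1$ if

$$
|\pi(e,\phi)-\pi(\tilde e,\tilde\phi)|\le\varepsilon^{-1/2}|e-\tilde e|+\Lambda|\phi-\tilde\phi|_\infty \tag{8}
$$

for $|e|,|\tilde e|\le\rho_0/2$. Both $\pi$ and $\phi$ may be designed with full knowledge of the path. The choice in [4] is $m=1$ and $\phi=\tanh(k_2\tau)$. Some restriction such as (8) is needed, since otherwise $\pi$ could recover $\tau$ exactly from this single state.

For the class $\mathcal K$, an *$\varepsilon$-accurate encoding with $m$ features* is a map $\Phi:\mathcal K\to\mathbb R^m$ for which some function $\pi$ satisfies $|\pi(e,\Phi(\kappa))-u_\kappa(e)|\le\varepsilon$ on $\mathcal B\times\mathcal K$. No regularity of $\pi$ is required in this case.

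## IV. Approximate Solution

The subsequent construction uses the Taylor coefficients of the value function as auxiliary states.

**Theorem 1.** *If Assumption 1 holds, then for all small $\varepsilon$ there is a continuous $\varepsilon$-accurate encoding $\Phi$ with*

$$
m\le CL^d
$$

*features. For every $\kappa\in\mathcal K$, the states $\phi(\tau)=\Phi(\kappa(\tau+\cdot))$ and one path-independent policy form an $\varepsilon$-optimal controller of sensitivity at most $C$, under which errors starting in $\mathcal B$ converge exponentially to zero.*

*Proof:* Let $\bar V$ bound $|V|$ on $\mathcal D$. By Cauchy's estimates,

$$
V_\kappa=\bar V\sum_{|\alpha|\ge2}\phi_\alpha\,(e/\rho_0)^\alpha,\qquad|\phi_\alpha|\le1 .
$$

Let $\Phi(\kappa)$ consist of the $\phi_\alpha$ with $|\alpha|\le n$. It is continuous by (5). Let $\hat V$ be the truncated series, and set $\pi\triangleq-\frac12S^{-1}g^T\nabla\hat V$. For $|e|\le\rho_0/2$, the Lipschitz constants of $\pi$ are bounded independently of $n$, and $|\pi-u^*|\le C(3/4)^n|e|$.

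Equation (7) now gives $V'\le-(1-C(3/4)^{2n})\ell$. For large $n$, the accrued cost is therefore at most $(1+C(3/4)^{2n})V(e_0,\tau_0)$. By Lemma 1(b), the trajectory never reaches $|e|=\rho_0/2$. Since $V'\le-cV$, it converges exponentially. The choice $n=\lceil CL\rceil$ completes the proof. ∎

*Remark 1.* The terms of degree at most $n$ in (4) involve only the terms of degree at most $n$ in $V$. Hence, $\phi$ solves a closed system of ordinary differential equations, which is integrated backward along the path. By (5), the path may be replaced by a straight line beyond a distance $CL$ without changing the order of the error.

## V. Complexity Analysis

The lower bound requires a rank condition that involves only finitely many Taylor coefficients of the model.

**Assumption 2.** The functions $A$, $B$, and their iterated Poisson brackets, truncated after degree three, span the space of all sums of a quadratic and a cubic form in $(e,p)$.

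Section VI shows that Assumption 2 is generic and verifies it for the unicycle. To facilitate the analysis, a form of the two-constants theorem is recorded first.

**Lemma 2.** *For each $b\ge1$ there is a $\gamma>0$, independent of $M$, with the following property. If $F$ is holomorphic with $|F|\le1$ on $\{\zeta\in\mathbb C^M:|\zeta|_\infty<4b\}$, and $|F|\le\omega\le1$ on $[-1,1]^M$, then $|F|\le\omega^\gamma$ for $|\zeta|_\infty\le b$.*

*Proof:* Apply the two-constants theorem [18] twice, each time on the disc $|t|<2$ slit along a real segment. For real $x$ with $|x|_\infty\le2b$, the function $t\mapsto F(tx)$ is at most $\omega$ in modulus on $[-1/(2b),1/(2b)]$. Evaluation at $t=1$ gives $|F(x)|\le\omega^{\gamma_1}$. For $\zeta=x+\mathrm iy$ with $|\zeta|_\infty\le b$, the function $t\mapsto F(x+ty)$ is then at most $\omega^{\gamma_1}$ on $[-1,1]$. Evaluation at $t=\mathrm i$ gives the result. ∎

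The next lemma shows that the curvature can move the optimal policy in $cn^d$ independent directions, each by at least $n^{-Cn}$.

**Lemma 3.** *If Assumptions 1 and 2 hold, then there is a constant $C_1$ with the following property. For every large $n$, there is a continuous family $\kappa_x\in\mathcal K$, compactly supported in $(0,\infty)$ and indexed by a closed Euclidean unit ball of dimension at least $cn^d$, such that*

$$
\|u_{\kappa_x}-u_{\kappa_{\tilde x}}\|\ge n^{-C_1n}\quad\text{whenever}\quad|x-\tilde x|\ge n^{-n}. \tag{9}
$$

*Proof:* If $g(0)=0$, then the quadratic parts of $A$, $B$, and all brackets vanish on $\{e=0\}$, contrary to Assumption 2. After a linear change of coordinates, which affects only constants, some column $g_1$ of $g$ equals the first unit vector at $e=0$. Define

$$
I\triangleq\{\alpha:\alpha_1\ge1,\ 3\le|\alpha|\le n\},\qquad N\triangleq|I|,
$$

so that $cn^d\le N\le Cn^d$. For a function $W(e)$, let $\Gamma(W)$ be the vector of the Taylor coefficients of $e^\alpha/e_1$, $\alpha\in I$, in $g_1^T\nabla W$. For a function $X(e,p)$, write $\bar X(e)\triangleq X(e,\nabla V_0(e))$.

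*Step 1: Independent brackets.* By Assumption 2, the Lie algebra generated by $A$ and $B$ contains elements $X_\alpha$ with lowest order term $e^\alpha$ for $|\alpha|=3$. It also contains elements $U_i$ with lowest order term $e_ie_1p_1$. Since $\{e^\alpha,e_ie_1p_1\}=\alpha_1e_ie^\alpha$, repeated brackets with the $U_i$ give, for each $\alpha\in I$, an element $X_\alpha$ whose lowest order term is a positive integer multiple of $e^\alpha$.

When $I$ is ordered by degree, the matrix with columns $\Gamma(\bar X_\alpha)$ is triangular with a positive integer diagonal. Its determinant is at least one. By the Jacobi identity, each $X_\alpha$ is a linear combination of nested brackets

$$
\{\cdots\{\{Z_0,Z_k\},Z_{k-1}\},\dots,Z_1\},\qquad Z_j\in\{A,B\},\quad k\le Cn, \tag{10}
$$

with coefficients whose absolute values sum to at most $C^n$. By multilinearity of the determinant, one bracket $Y_\alpha$ of the form (10) can be chosen for each $\alpha$ so that

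$$
\big|\det[\Gamma(\bar Y_\alpha)]_{\alpha\in I}\big|\ge C^{-nN}. \tag{11}
$$

Let $k_\alpha$ be the value of $k$ for $Y_\alpha$, and let $M\triangleq\sum_\alpha(2k_\alpha+1)\le CnN$.

*Step 2: A holomorphic family.* Fix a smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=1$ and $\psi(1-t)=\psi(t)$. For complex $h$ and $b$, let $\Theta(h,b)$ be the time-one map of the Hamiltonian $hA+b\psi(t)B$. Then $\Theta(h,0)$ and $\Theta(0,b)$ are the flows of $A$ and $B$ for the times $h$ and $b$. For $h>0$ and real $b$, $\Theta(h,b)$ is the Hamiltonian flow over a path segment of length $h$ and curvature $(b/h)\psi(\tau/h)$.

Compose $M$ such maps. If $\sum_i(|h_i|+|b_i|)$ is below a fixed small constant, then the composition is symplectic, fixes the origin, and is $C^1$ close to the identity on a fixed complex ball. The preimage of the graph of $\nabla V_0$ is then the graph of a gradient $\nabla W$ over a fixed polydisc, with $W(0)=0$. The function $W$ is holomorphic in $e$ and in the parameters, with a bound that is independent of $M$.

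Set $\delta\triangleq c/M$ with $c$ small, and write

$$
h_i=\delta(2+\zeta_{2i-1}),\qquad b_i=\delta^{r+2}\zeta_{2i}.
$$

The map $F(\zeta)\triangleq\Gamma(W)$ is holomorphic and bounded by $C^n$ for $|\zeta|_\infty<13$.

For real $\zeta$ with $|\zeta|_\infty\le3/2$, every $h_i$ is at least $\delta/2$. The $M$ segments followed by a straight line then form a path whose curvature and its first $r$ derivatives are $O(\delta)$. For large $n$ this path belongs to $\mathcal K$, and $W$ is its value function by Lemma 1(c).

*Step 3: A large Jacobian at complex parameters.* Assign $2k_\alpha+1$ consecutive segments to each $\alpha$, and let $Z_0,\dots,Z_k$ be the entries of $Y_\alpha$. Let the first $k$ segments be the flows of $Z_1,\dots,Z_k$ for times $t_1,\dots,t_k$, and denote their composition by $w$. Let the middle segment be the flow of $Z_0$ for a time $t_0$. Let the last $k$ segments undo $w$, using the opposite times in reverse order. Together, these segments give the time-$t_0$ flow of the Hamiltonian $Z_0\circ w$.

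Let $\Delta(\zeta)$ be the $N\times N$ minor of $DF(\zeta)$ whose columns correspond to the $N$ middle times. When all middle times are zero, the whole composition is the identity. By the Hamilton-Jacobi equation, the derivative of $W$ with respect to a middle time is then $\overline{Z_0\circ w}$. This function depends only on the times $t_1,\dots,t_k$ of its own block, and

$$
\partial_{t_1}\cdots\partial_{t_k}(Z_0\circ w)\big|_{t=0}=Y_\alpha .
$$

Hence, the mixed derivative of $\Delta$ with respect to all these times, at zero, equals the determinant in (11) up to a scale factor of modulus at least $\delta^{(r+2)N}$.

Complex times of modulus at most $\delta^{r+2}$ correspond to points with $|\zeta|_\infty\le3$. By Cauchy's estimate, one such point satisfies

$$
|\Delta|\ge\delta^{(r+2)M}C^{-nN}\ge n^{-CnN}.
$$

*Step 4: Return to real paths.* For $|\zeta|_\infty<12$, Cauchy's estimate gives $|\Delta|\le C^{nN}$. Lemma 2 with $b=3$, applied to $\Delta/C^{nN}$, yields a real point $\zeta^*\in[-1,1]^{2M}$ with $|\Delta(\zeta^*)|\ge n^{-CnN}$.

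The singular values of the corresponding submatrix are at most $C^n$, and their product is $|\Delta(\zeta^*)|$. At least half of them are therefore bounded below by $\sigma\triangleq n^{-Cn}$, for a larger $C$. On the span of the associated right singular vectors, $|DF(\zeta^*)v|\ge\sigma|v|$.

The second derivatives of $F$ are bounded by $C^n$. Consider the ball of radius $\sigma C^{-n}\le1/2$ about $\zeta^*$ in those directions. On this ball, $|F(\zeta)-F(\tilde\zeta)|\ge\frac\sigma2|\zeta-\tilde\zeta|$. Rescaling to the unit ball gives a family $\kappa_x\in\mathcal K$ of dimension at least $N/2$ with

$$
|\Gamma(V_{\kappa_x})-\Gamma(V_{\kappa_{\tilde x}})|\ge n^{-Cn}|x-\tilde x|. \tag{12}
$$

*Step 5: From coefficients to policies.* The function $g_1^T\nabla(V_\kappa-V_{\tilde\kappa})$ is a component of $-2S(u_\kappa-u_{\tilde\kappa})$. It is uniformly Lipschitz, so its supremum on $\mathcal B$ is at most $C\|u_\kappa-u_{\tilde\kappa}\|^{2/(d+2)}$. It is also bounded and holomorphic on $\mathcal D$. Lemma 2 on a small cube and Cauchy's estimates give

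$$
|\Gamma(V_\kappa)-\Gamma(V_{\tilde\kappa})|\le C^n\|u_\kappa-u_{\tilde\kappa}\|^{c}.
$$

Together with (12), this proves (9). ∎

A path $\kappa\in\mathcal K$ is called *rich* if every member of $\mathcal K$ with compact support in $(0,\infty)$ is a limit of shifts of $\kappa$, uniformly on bounded intervals. Rich paths exist: concatenate a countable dense family of such members, each infinitely often, separated by straight stretches of increasing length.

**Theorem 2.** *If Assumptions 1 and 2 hold, then the following statements are true for all small $\varepsilon$.*

*(a) On any rich path, every $\varepsilon$-optimal controller with $m$ auxiliary states and sensitivity $\Lambda$ satisfies*

$$
m\log\frac\Lambda\varepsilon\ \ge\ c\,\frac{L^{d+1}}{(\log L)^d}.
$$

*In particular, if $\Lambda\le\varepsilon^{-\beta}$, then $m\ge c(1+\beta)^{-1}(L/\log L)^d$.*

*(b) Every continuous $\varepsilon$-accurate encoding has $m\ge c(L/\log L)^d$ features. In particular, no continuous encoding with finitely many features is exact.*

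*Proof:* Let $n$ be the largest integer with $n^{-C_1n}\ge\varepsilon^{1/7}$. Then $n\ge cL/\log L$ and $n\log n\ge cL$. Let $D\ge cn^d$ be the dimension of the family in Lemma 3.

For (b), suppose that $m<D$. The Borsuk-Ulam theorem gives a unit vector $x$ with $\Phi(\kappa_x)=\Phi(\kappa_{-x})$. Then $\|u_{\kappa_x}-u_{\kappa_{-x}}\|\le C\varepsilon$, which contradicts (9).

For (a), it is first shown that near-optimal cost forces an accurate policy at some instant. Start the controller from $e_0\in\mathcal B$ at $\tau_0$. By Lemma 1(b), the trajectory remains in $|e|<\rho_0/2$, and (7) gives $\int|u-u^*|^2d\tau\le C\varepsilon$.

Let $h\triangleq\varepsilon^{2/3}$. On $[\tau_0,\tau_0+h]$, the Cauchy-Schwarz inequality gives $|e-e_0|\le C(h+\sqrt{\varepsilon h})\le Ch$. Since $u^*$ is Lipschitz in $(e,\tau)$, (8) yields

$$
\frac1h\int_{\tau_0}^{\tau_0+h}|\pi(e_0,\phi(\tau))-u^*(e_0,\tau_0)|^2d\tau\le C\Big(\frac\varepsilon h+\frac{h^2}\varepsilon\Big)\le C\varepsilon^{1/3}.
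$$

Integration over $e_0\in\mathcal B$ shows that $\|\pi(\cdot,\phi(\tau))-u^*(\cdot,\tau_0)\|\le C\varepsilon^{1/6}$ for some $\tau$.

Since the path is rich, (5) shows that $u^*(\cdot,\tau_0)$ comes arbitrarily close to each $u_{\kappa_x}$ as $\tau_0$ varies. Hence, each $x$ has a point $\phi_x\in[-1,1]^m$ with $\|\pi(\cdot,\phi_x)-u_{\kappa_x}\|\le C\varepsilon^{1/6}$.

By comparison of volumes, the unit ball contains at least $n^{nD}$ points that are $n^{-n}$ apart. By (8) and (9), the corresponding points $\phi_x$ are more than $\varepsilon/\Lambda$ apart. The cube $[-1,1]^m$ holds at most $(3\Lambda/\varepsilon)^m$ such points. Therefore,

$$
m\log(3\Lambda/\varepsilon)\ge Dn\log n\ge cL\,(L/\log L)^d,
$$

which proves (a). ∎

*Remark 2.* The proof of (b) uses only accuracy in $L^2(\mathcal B)$, and the coefficients of an orthogonal projection form a continuous encoding. Hence, any basis chosen before the path is known, whose span approximates every $u_\kappa$ within $\varepsilon$, has at least $c(L/\log L)^d$ elements, however its weights are learned. Polynomials are an optimal basis up to the factor $(\log L)^d$.

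*Remark 3.* Under Assumptions 1 and 2, the state $\phi=\tanh(k_2\tau)$ is insufficient even on closed paths. Suppose that $V$ is a uniform limit of functions that are continuous on $\mathcal B\times[-1,1]$. Then $V(\cdot,\tau)$ has a limit $V_\infty$ as $\tau\to\infty$, and the gradients converge by Vitali's theorem. For each $h>0$, integration of (4) gives

$$
hA(e,\nabla V_\infty)+\Big(\int_\tau^{\tau+h}\kappa\Big)B(e,\nabla V_\infty)\to0 .
$$

If the integral of $\kappa$ has two limit points, then $A$ and $B$ vanish on the Lagrangian graph of $\nabla V_\infty$. So do all their brackets, which contradicts Assumption 2. Thus, for periodic nonconstant curvature, such as that of the figure-eight path in [4], no enlargement of a continuous basis drives the reconstruction error to zero.

## VI. Application to the Unicycle

Let $X^{[j]}$ denote the homogeneous part of $X$ of degree $j$. Under the Poisson bracket, the quadratic forms are the Lie algebra $\mathfrak{sp}(2d)$. The facts about Lie algebras used in this section are standard [19], [20].

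**Lemma 4.** *Assumption 2 holds if $A^{[2]}$ and $B^{[2]}$ generate $\mathfrak{sp}(2d)$ and no cubic form $\chi$ satisfies both $A^{[3]}=\{A^{[2]},\chi\}$ and $B^{[3]}=\{B^{[2]},\chi\}$.*

*Proof:* The truncated algebra maps onto $\mathfrak{sp}(2d)$. The kernel is a submodule of the cubic forms, which are an irreducible module. If the kernel were zero, then $X^{[2]}\mapsto X^{[3]}$ would be a one-cocycle, and Whitehead's lemma would provide $\chi$. Hence, the kernel contains all cubic forms. ∎

*Remark 4.* Assumption 2 fails only on an algebraic set of Taylor coefficients of $f_0,f_1,g,q,S^{-1}$. This set is proper for every $d$ and every number of inputs, as the following example shows. Let $f_1$ be linear and diagonal with rationally independent eigenvalues, and let $f_0$ be linear with no zero entry. Take $S=I$, $g$ constant with a nonzero first row, and $q=|e|^2+e_1^3$. The quadratic monomials other than $e_ip_i$ are eigenvectors of $\operatorname{ad}B^{[2]}$ with distinct nonzero eigenvalues. The quadratic parts therefore generate $e_1^2$, $p_1^2$, and all $e_ip_j$ with $i\ne j$, and hence $\mathfrak{sp}(2d)$. Since $B^{[3]}=0$ and $\operatorname{ad}B^{[2]}$ is injective on cubic forms, $\chi$ would have to be zero, whereas $A^{[3]}\neq0$.

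In the remainder of this section, the vehicle is the unicycle (1), with positive definite weights $Q=\operatorname{diag}(Q_1,Q_2,Q_3)$ and $R=\operatorname{diag}(R_1,R_2)$. Let $\mu\triangleq Q_2+a^2Q_3$, where $a=k_1/v_d$.

**Theorem 3.** *If*

$$
\mu^2\ne4k_1^2R_1(Q_1+\mu), \tag{13}
$$

*then the unicycle satisfies Assumption 2. Hence, Theorems 1 and 2 hold with $d=3$, for every $r\ge0$ and $\bar\kappa>0$.*

*Proof:* Use the coordinates $(s,y,\eta)$, where $\eta\triangleq\theta-ay$, with conjugate momenta $(p_s,p_y,p_\eta)$. Since $v_d/\nu=1-as+\theta^2/2+a^2s^2+O(|e|^3)$,

$$
B^{[2]}=yp_s-sp_y,\qquad B^{[3]}=\big(\tfrac12(\eta+ay)^2+a^2s^2\big)p_\eta .
$$

Also, $A^{[2]}=A_1+A_2+A_3$, where

$$
\begin{aligned}
A_1&=-asp_s+ayp_y+\frac{Q_1s^2+\mu y^2}{v_d}-\frac{p_s^2}{4R_1v_d},\\
A_2&=\eta\Big(p_y+\frac{2aQ_3}{v_d}y\Big)-a^2yp_\eta,\\
A_3&=-a\eta p_\eta+\frac{Q_3\eta^2}{v_d}-\frac{p_\eta^2}{4R_2v_d}.
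\end{aligned}
$$

The flow of $B^{[2]}$ rotates $(s,y)$ and $(p_s,p_y)$ together. Its eigenspaces in $\mathbb C^6$ are the $(\eta,p_\eta)$ plane $E_0$ and the planes $E_\pm=\{s=\pm\mathrm iy,\ p_s=\pm\mathrm ip_y,\ \eta=p_\eta=0\}$. For real $P$, let $\Pi_P$ be the plane on which $\eta=p_\eta=0$ and $(p_s,p_y)=P(s,y)$. On this plane,

$$
A^{[2]}=\Big(-aP+\frac{Q_1}{v_d}-\frac{P^2}{4R_1v_d}\Big)s^2+\Big(aP+\frac\mu{v_d}\Big)y^2. \tag{14}
$$

Both coefficients vanish only if $P=-\mu/k_1$ and (13) fails.

Suppose that the Hamiltonian matrices of $A^{[2]}$ and $B^{[2]}$ have a common nonzero proper invariant subspace $U\subset\mathbb C^6$. Then $U=U_+\oplus U_0\oplus U_-$ with $U_j\subset E_j$, and each block of the matrix of $A^{[2]}$ maps the corresponding summands into each other.

The four blocks between $E_0$ and $E_\pm$ come from $A_2$. Since $a\ne0$, the vector field of $A_2$ maps $E_0$ isomorphically onto the $(y,p_y)$ plane, and its $E_0$ component is an invertible function of $(y,p_y)$. All four blocks are therefore invertible, and each $U_j$ is a line.

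The block on $E_0$ is the Hamiltonian matrix of the indefinite form $A_3$, which has real eigenlines. Thus, $U_0$ is real, $U_+$ and $U_-$ are conjugate, and $U$ is real. The intersection of $U$ with its symplectic complement is invariant and contains $U_0$, so it also has dimension three. Hence, $U$ is Lagrangian, and $A^{[2]}$ vanishes on it.

The real part of $U_+\oplus U_-$ is an isotropic, rotation-invariant plane. It is therefore some $\Pi_P$ or the $(p_s,p_y)$ plane. By (13) and (14), $A^{[2]}$ does not vanish on any $\Pi_P$, and the term in $p_s^2$ excludes the last case. This contradiction shows that the complex Lie algebra $\mathfrak g$ generated by $A^{[2]}$ and $B^{[2]}$ acts irreducibly.

An irreducible subalgebra of $\mathfrak{sp}(6,\mathbb C)$ is semisimple. From the list of six-dimensional symplectic representations, $\mathfrak g$ is $\mathfrak{sp}(6,\mathbb C)$, or $\mathfrak{sl}_2$ acting on $\operatorname{Sym}^5\mathbb C^2$, or $\mathfrak{sl}_2\oplus\mathfrak{so}_3$ acting on $\mathbb C^2\otimes\mathbb C^3$.

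The matrix of $B^{[2]}$ is semisimple with the double eigenvalues $0,\pm\mathrm i$. This excludes the second case, where a nonzero semisimple element has distinct eigenvalues. In the third case it forces $B^{[2]}\in\mathfrak{so}_3$, so that $\operatorname{ad}B^{[2]}$ has only the eigenvalues $0,\pm\mathrm i$ on $\mathfrak g$. However, the term in $p_s^2$ gives $A^{[2]}$ a nonzero component for the eigenvalue $2\mathrm i$. Therefore, $\mathfrak g=\mathfrak{sp}(6,\mathbb C)$.

Finally, the vector field of $B^{[2]}$ vanishes on $E_0$, and so does $\{B^{[2]},\chi\}$ for every $\chi$. Since $B^{[3]}=\eta^2p_\eta/2$ on $E_0$, Lemma 4 applies. ∎

The simulation in [4] uses $Q=I$, $R=I$, $k_1=0.1$, and $v_d=0.5$. The two sides of (13) are then $1.0816$ and $0.0816$, so Theorem 3 applies to those gains.

Samples of the curvature and its spline or Fourier coefficients are linear encodings. The next theorem shows that such encodings need exponentially more features than the encoding of Theorem 1. Condition (13) is not required.

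**Theorem 4.** *For the unicycle with diagonal weights and all small $\varepsilon$, the least number $m$ of features of a linear $\varepsilon$-accurate encoding satisfies*

$$
c\,\varepsilon^{-1/(2r+2)}\le m\le C\,\varepsilon^{-1/(2r+2)} .
$$

*Proof:* Since $\{B,B\}=0$, the derivative of $B(z_\kappa)$ is $\{B,A\}(z_\kappa)$, which does not contain $\kappa$ explicitly. Hence, for $\kappa\in\mathcal K$, the kernel in (5) has $r+2$ derivatives bounded by $C\exp(-\lambda\tau)$.

For the upper bound, divide each interval $[j,j+1]$ into $\lfloor M\exp(-\lambda j/(4r+4))\rfloor$ equal cells. Record the moments of $\kappa$ up to order $r+1$ on each cell. This gives $O(M)$ features.

If two curvatures have the same features, their difference is orthogonal on each cell to the polynomials of degree at most $r+1$. On a cell of length $h$, its root mean square is therefore at most $Ch^r$, and a Taylor polynomial may be subtracted from the kernel. The contribution of $[j,j+1]$ to (5) is at most

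$$
Ch^{2r+2}\exp(-\lambda j)\le CM^{-2r-2}\exp(-\lambda j/2).
$$

The last bound also holds on intervals with no cells. The two value functions thus differ by at most $CM^{-2r-2}$ on $\mathcal D$, and so do the policies on $\mathcal B$. It suffices for $\pi$ to return the optimal policy of any path with the given features.

For the lower bound, define $B_0\triangleq B$, $B_{i+1}\triangleq\{B_i,A\}$, and $D_i\triangleq\{B_i,B\}$. Then $D_0=0$, and $-D_1$ is the second derivative of $A$ along the flow of $B$.

On the straight path, $s$ decouples in the linear quadratic problem. Hence, $\nabla V_0=(Ps,0,0)+O(s^2)$ on the $s$ axis, where $P>0$ makes the first coefficient in (14) vanish. The second coefficient is positive. Since $B^{[2]}$ rotates $\Pi_P$, it follows that

$$
D_1(e,\nabla V_0)=-2(aP+\mu/v_d)s^2+O(s^3)
$$

on that axis. Fix a point $e_0=(s_0,0,0)\in\mathcal B$ at which the $s$ derivative of this function is nonzero.

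Let $m$ linear features be given, where $m$ may be assumed large. Divide a short fixed interval $[0,l]$ into $2m$ cells of length $h$. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$, and consider

$$
\kappa(\tau)=c\,h^r\sum_{j=0}^{2m-1}x_j\,\chi^{(r+3)}(\tau/h-j),\qquad|x_j|\le1 .
$$

For small $c$, this curvature belongs to $\mathcal K$. Choose $x$ to be a vertex of the polytope on which all features vanish. Then at least $m$ of the $x_j$ equal $\pm1$. The $i$-fold antiderivatives $\kappa_{[i]}$, $i\le r+3$, vanish at the cell boundaries and are $O(h^{r+i})$. Moreover, $\int\kappa_{[1]}^2\ge ch^{2r+2}$.

For $t\in[0,1]$, let $\Psi_X(\tau)$ be the $s$ derivative of $X(z_{t\kappa}(\tau;e))$ at $e_0$. Then $\Psi_{B_i}'=\Psi_{B_{i+1}}+t\kappa\Psi_{D_i}$. Integrating by parts $r+3$ times, and then once more in the leading term, yields

$$
\int\kappa\Psi_B=t\int\kappa_{[2]}\kappa\,\Psi_{D_1}+O(h^{2r+3})=-t\int\kappa_{[1]}^2\Psi_{D_1}+O(h^{2r+3}).
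$$

By (5), $\Psi_{D_1}(0)$ is within $Cl$ of its nonzero value for the straight path, and $\Psi_{D_1}$ is uniformly Lipschitz. For small $l$, it therefore has one sign and is bounded away from zero on $[0,l]$.

Equation (5) now gives $|\partial_s(V_\kappa-V_0)(e_0)|\ge cm^{-2r-2}$. The first component of the optimal policy at $e_0$ is $-\partial_sV/(2R_1)$. Since $\kappa$ and the straight path have the same features, $\varepsilon\ge cm^{-2r-2}$. ∎

## VII. Conclusion

The number of auxiliary states needed for approximate optimal path-following is determined, up to a power of $\log\log(1/\varepsilon)$, for analytic, uniformly stabilizable vehicles that satisfy a generic rank condition. For small errors, worst-case paths, and controllers that satisfy (8) with polynomial sensitivity, the number is $(\log(1/\varepsilon))^{d-o(1)}$. The exponent is the dimension of the error and does not depend on the order of smoothness $r$. It equals three for a unicycle with diagonal weights that satisfy (13), and linear encodings of the curvature are exponentially less efficient for that vehicle.

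Several limitations remain. The two bounds differ by the factor $(\log\log(1/\varepsilon))^d$. The upper bound holds only in a neighborhood of the path, where the value function is analytic. Particular paths can be much simpler than the worst case; a known closed path needs only two auxiliary states. Finally, the lower bound concerns stored policies that are valid for all small errors. It does not restrict controllers, such as model predictive controllers, that solve a new problem from each measured error.
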